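# The Dominant Aligned Subspace of a Deep Feature-Learning Network Grows Linearly with Its Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that the gradient of a neural network lies close to the span of a few Hessian eigenvectors. The dominant aligned subspace (DAS) of AliAhmad and Shukla (2026) is the most permissive form of this idea, since it selects the eigenvectors that carry the most gradient energy. They ask whether it stays small in large networks. We prove that it does not when the network learns features.

We consider tanh networks with two or more hidden layers of width $n$ in the maximal update parametrization, after any fixed number of gradient or Gauss–Newton steps. For general losses, including physics-informed losses for nonlinear equations, the DAS has dimension of order $n$ at every energy threshold close enough to one. For least squares with noisy data this holds at every threshold: the best $o(n)$ Hessian eigenvectors capture a vanishing fraction of the gradient. The order $n$ is sharp. Both results follow from a lower bound on the resolvent of the trained network's curvature, valid down to the eigenvalue spacing.

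## 1 Introduction

Training a network on finitely many data or collocation points means minimizing $\mathcal L(\theta)=\ell(F(\theta))$, where $F(\theta)\in\mathbb R^m$ lists the network values and derivatives that the loss uses. With $J$ the Jacobian of $F$ and $r=\nabla\ell(F)$, the gradient and Hessian are

$$g=J^\top r,\qquad H=J^\top(\nabla^2\ell)J+S_r,\qquad S_r=\sum_{j=1}^m r_j\nabla^2F_j.\tag{1}$$

The first term of $H$ has rank at most $m$, while the rank of $S_r$ grows with the number of neurons. Their interaction decides whether a few eigenvectors of $H$ can represent $g$.

Gur-Ari et al. (2018) observed that the gradient concentrates on the leading eigenvectors. Song et al. (2025) found that training restricted to those eigenvectors can nevertheless stall. AliAhmad and Shukla (2026) therefore select eigenvectors by their overlap with the gradient. Their subspace is small in physics-informed neural networks (PINNs) with a few thousand parameters, and their first open question is whether this persists at scale. A lower bound on its dimension applies to every rule for selecting Hessian eigenvectors that retains the same gradient energy.

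**Related work.** In the kernel regime $S_r$ vanishes in operator norm (Jacot et al., 2020). For the square loss and a nondegenerate kernel, boundedly many eigenvectors then capture the gradient. Those authors expect $S_r$ to survive under mean-field scaling. For networks of fixed width and growing input dimension, Ben Arous et al. (2023) prove that the SGD trajectory aligns with outlier eigenspaces, and Montanari and Wang (2026) describe the Hessian spectrum along gradient descent. Atanasov et al. (2024) report that distinct outliers disappear under strong feature learning, and Meterez et al. (2026) measure gradient–Hessian alignment in language models. We know of no earlier lower bound on the number of eigenvectors needed to represent the gradient of a trained deep network.

Our description of training uses Tensor Programs (Yang, 2020; Yang and Hu, 2021). Lemma 7 adapts the forward–backward induction of Chen et al. (2025) to losses with input derivatives. Removing rows and descending continuously in the spectral parameter are standard in local laws (Erdős et al., 2009). The instability of real solutions used in Lemma 11 goes back to Abou-Chacra et al. (1973). Theorem 4 uses spectral averaging, as in Simon and Wolff (1986).

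In this work we show that the answer to the scaling question is negative at every depth $L\ge2$, and we determine the exact order of the DAS dimension.

## 2 Motivation

A scalable DAS method needs to know how many directions it must find. We establish that: (1) the Hessian DAS never needs more than $O(n)=O(\sqrt p)$ directions, where $p$ is the number of parameters; (2) for a general loss, every interval of the real line holds a fixed share of the gradient energy that no $o(n)$ eigenvectors can capture; (3) with noisy data, every fixed share of the energy requires order $n$ eigenvectors; and (4) the Gauss–Newton DAS stays bounded in $n$, so the two constructions separate at scale.

## 3 Mathematical Preliminaries

### 3.1 Network and Loss

Fix $d\ge1$, $q\ge0$, $L\ge2$ and distinct points $x_1,\dots,x_N\in\mathbb R^d$. Write $\tilde x=(x,1)$ and assume $\tilde x_b\cdot\tilde x_{b'}\ne0$ for all $b,b'$. This holds for all points of $[0,1]^d$, and almost surely for points drawn from a density. With $\sigma=\tanh$, let

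$$f_\theta(x)=\tfrac1n\,a^\top\sigma\big(W^L\sigma(\cdots W^2\sigma(w\tilde x))\big),\qquad \theta=\big(w/\sqrt n,\,W^2,\dots,W^L,\,a/\sqrt n\big)\in\mathbb R^p.$$

The entries of $\theta_0$ are independent $\mathcal N(0,1/n)$. Euclidean gradient descent in $\theta$ is the maximal update parametrization of Yang and Hu (2021).

The *jet* of a function $f$ is the vector $(\partial^\alpha f(x_b))_{b\le N,\,|\alpha|\le q}\in\mathbb R^m$. We let $F(\theta)$ be the jet of $f_\theta$ and take $\ell\in C^2(\mathbb R^m)$. This covers PINN losses for linear and nonlinear equations. For $q=0$ it covers regression and binary classification.

### 3.2 Training Rules

Fix $t\ge0$. The iterates are

$$\theta_{s+1}=\theta_s-J(\theta_s)^\top c_s,\qquad s<t,\tag{2}$$

where $c_s$ is a given continuous function of $F(\theta_s)$ and $JJ^\top(\theta_s)$. Gradient descent with step size $\alpha_s$ has $c_s=\alpha_s\nabla\ell(F)$. For $\ell=\frac12|\mathcal R(F)|^2$, Gauss–Newton with damping $\mu_s>0$ has

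$$c_s=\alpha_s\big(D\mathcal R^\top D\mathcal R\,JJ^\top+\mu_sI\big)^{-1}\nabla\ell(F).$$

Prescribed mini-batches are also allowed, and the step sizes need not be small.

As $n\to\infty$, $F(\theta_s)$ and $c_s$ converge almost surely to deterministic limits $\bar F_s$ and $\bar c_s$ (Appendix A.1). **We assume throughout that $\bar c_s\neq0$ for $s<t$.** Unless indicated otherwise, everything is evaluated at $\theta_t$. We write w.h.p. for "with probability tending to one". Bounds written $O(\cdot)$ hold w.h.p. with deterministic constants.

### 3.3 DAS Dimension

Let $\rho(k)$ be the maximum of $\sum_{i\le k}(g^\top v_i)^2/|g|^2$ over orthonormal eigenvectors $v_1,\dots,v_k$ of $H$. The DAS dimension at threshold $\tau\in(0,1]$ is

$$k_\tau=\min\{k:\rho(k)\ge\tau\}.$$

This is the definition of AliAhmad and Shukla (2026), with the most favorable basis in each repeated eigenspace.

We write $k_\tau\asymp n$ if $k_\tau=O(n)$ and $\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(k_\tau\le\epsilon n)=0$. By a diagonal argument, the second condition holds if $\mathbb P(k_\tau\le k_n)\to0$ for every sequence $k_n=o(n)$.

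### 3.4 Spectral Measures

The spectral measure of $(H,g)$ is $\nu=\sum_i(g^\top v_i)^2\delta_{\lambda_i}$. Its Poisson smoothing at scale $\eta$ has density

$$\nu^\eta(E)=\tfrac1\pi\operatorname{Im}g^\top(H-z)^{-1}g=\tfrac\eta\pi\,|(H-z)^{-1}g|^2,\qquad z=E+i\eta.$$

For a matrix $M$ we write $\operatorname{Im}M=(M-M^*)/2i$.

## 4 Results

### 4.1 Upper Bounds and the Resolvent Estimate

**Proposition 1 (Upper bounds).** *For every $\tau$, $k_\tau\le(d+2+2(L-1)m)\,n+1$. For a least-squares loss, the DAS built from the Gauss–Newton matrix has dimension at most $m$.*

*Proof.* Let $X^l,\Delta^l\in\mathbb R^{n\times m}$ be the features and backpropagated signals of Appendix A.1, with $c=r$. Consider a direction with $\delta w=0$, $\delta a=0$, $\delta W^lX^{l-1}=0$ and $(\delta W^l)^\top\Delta^l=0$ for all $l$. It changes neither pass to first order, so it lies in $\ker H$. Counting these constraints bounds the rank, as in Jacot et al. (2020). One more eigenvector accounts for the component of $g$ in the kernel. The Gauss–Newton matrix has rank at most $m$, and its range contains $g$. ∎

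The lower bounds rest on the following estimate, proved in Appendices A and B.

**Proposition 2 (Resolvent lower bound).** *Let $r$ be a continuous function of $F(\theta_t)$, possibly constant, with limit $\bar r\neq0$. Put*

$$\Theta(z)=J(S_r-z)^{-1}J^\top.$$

*Then $\|J\|$, $\|(JJ^\top)^{-1}\|$ and $\|S_rJ^\top\|$ are $O(1)$. For each bounded interval $\mathcal I$ and each $\epsilon>0$ there is $c_0>0$ with the following property. If $\eta_n\to0$ and $n\eta_n\to\infty$, then w.h.p.*

$$\operatorname{Im}\Theta(E+i\eta_n)\succeq c_0I,\qquad\|\Theta(E+i\eta_n)\|\le1/c_0$$

*for all $E\in\mathcal I$ outside a set of Lebesgue measure at most $\epsilon$.*

Given $1\le k=k_n=o(n)$, we apply this with $\eta=(nk)^{-1/2}$. Then $n\eta\to\infty$ and $k\eta\to0$.

### 4.2 General Losses

**Theorem 3 (Linear dimension at high thresholds).** *Suppose $\nabla\ell(\bar F_t)\ne0$. For every nonempty open interval $\mathcal I$ there is $\delta>0$ such that, for every $k_n=o(n)$, w.h.p.*

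$$|\mathbf 1_{\mathcal I}(H)(I-P)g|^2\ge\delta|g|^2$$

*simultaneously for all orthogonal projectors $P$ onto a span of $k_n$ eigenvectors of $H$. In particular, there is $\tau_c<1$ such that $k_\tau\asymp n$ for every $\tau\in(\tau_c,1]$.*

*Proof.* Let $x=(H-z)^{-1}g$ and $\zeta=r-(\nabla^2\ell)Jx$. By (1), $x=(S_r-z)^{-1}J^\top\zeta$, so $r=(I+(\nabla^2\ell)\Theta)\zeta$. Also

$$\pi\nu^\eta(E)=\eta|x|^2=\zeta^*(\operatorname{Im}\Theta)\zeta.$$

Take a compact interval $\mathcal I_0\subset\mathcal I$ of positive length. By Proposition 2, w.h.p. $\nu^\eta\ge c_1$ on at least half of $\mathcal I_0$. The constant $c_1>0$ does not depend on $(k_n)$.

Remove from this set the intervals of radius $\sqrt{\eta/k}$ around the $k$ selected eigenvalues. Their total length is at most $2\sqrt{k\eta}\to0$. On the remaining set, the smoothed spectral measure of $Pg$ has mass $O(\sqrt{k\eta})$. Eigenvalues outside $\mathcal I$ contribute $O(\eta)$.

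Since $P$ commutes with $H$, the rest of the mass comes from $\mathbf 1_{\mathcal I}(H)(I-P)g$. Its squared norm is therefore at least $c_1|\mathcal I_0|/2-o(1)$. Finally, $|g|=O(1)$. ∎

### 4.3 Least Squares with Noisy Data

Let $\ell(F)=\frac12|\mathcal DF-y|^2$, where $\mathcal D$ is a fixed matrix with linearly independent rows. This is the weighted collocation loss of a linear PDE with data $y$, or a regression loss.

**Theorem 4 (Linear dimension at every threshold).** *Suppose $y$ has a density and is independent of $\theta_t$. Then for every $k_n=o(n)$,*

$$\rho(k_n)\to0\quad\text{in probability}.$$

*Hence $k_\tau\asymp n$ for every $\tau\in(0,1]$.*

*Proof.* Given $\theta_t$, the residual $\varrho=\mathcal DF-y$ has a fixed density translated by a convergent vector. Translation is continuous in $L^1$. Up to $o(1)$ in total variation, we may therefore take $\varrho$ independent of $\theta_t$, with a density that does not depend on $n$.

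Write $\varrho=\omega/\kappa$ with $|\omega|=1$, and condition on $\omega$. Then $\kappa>0$ has a density. For the fixed vector $r=\mathcal D^\top\omega\ne0$,

$$\kappa H=S_r+\kappa J^\top\mathcal D^\top\mathcal DJ,\qquad\kappa g=J^\top r.$$

Let $\nu_\kappa$ be the spectral measure of this pair. By Proposition 2, its mass is bounded below and its second moment is $O(1+\kappa^2)$. The resolvent identity gives

$$\pi\nu_\kappa^\eta(E)=\operatorname{Im}\omega^\top(\kappa-\mathsf N)^{-1}\omega,\qquad\mathsf N=-\big(\mathcal D\,\Theta(E+i\eta)\,\mathcal D^\top\big)^{-1}.$$

Since $\mathcal DJ$ has independent rows, $\operatorname{Im}\mathsf N\succ0$. All poles in $\kappa$ thus lie in the upper half-plane. Closing the contour below gives

$$\int_{\mathbb R}\nu_\kappa^\eta(E)\,d\kappa=1\quad\text{for every }E.\tag{3}$$

Fix $\lambda>0$ and apply Proposition 2 on $[-\lambda-1,\lambda+1]$. The exceptional set $\mathcal B$ has measure at most $\epsilon$ and does not depend on $\kappa$. On the rest of the interval, $\operatorname{Im}\mathsf N\succeq c_1I$ for some $c_1>0$, so $\nu_\kappa^\eta\le1/c_1$.

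Each atom places half of its smoothed mass within distance $\eta$ of itself. Any $k$ eigenvectors therefore carry mass at most

$$\nu_\kappa(|E|>\lambda)+4k\eta/c_1+2\int_{\mathcal B}\nu_\kappa^\eta(E)\,dE.$$

By (3), for each fixed $\kappa_0$ we have w.h.p.

$$\int_0^{\kappa_0}\rho(k)\,d\kappa\le C(\kappa_0)\big(\lambda^{-2}+k\eta/c_1+\epsilon\big).$$

Let $n\to\infty$, then $\epsilon\to0$ and $\lambda\to\infty$. Since $\rho\le1$ and $\kappa$ has a density, $\mathbb E[\rho(k)\mid\omega]\to0$. Dominated convergence removes the conditioning. ∎

**Corollary 5 (Three training settings).** *The conclusion of Theorem 4 holds in each setting below. All data and noise vectors are assumed to have densities and to be independent of each other and of $\theta_0$. The step sizes are fixed and positive.*

*(a) Initialization.*

*(b) Online SGD on losses $\frac12|\mathcal D_sF-y_s|^2$, where each $\mathcal D_s$ has independent rows and $g,H$ belong to the current mini-batch.*

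*(c) Full-batch gradient descent with data $y+\varepsilon_s$ at step $s$, where $g,H$ belong to the clean training loss with data $y$. The noise may be arbitrarily small.*

*Proof.* Part (a) is the case $t=0$. For (b), condition on $y_0,\dots,y_{t-1}$. Almost surely every $\bar c_s$ is nonzero, because $\bar F_s$ depends only on earlier data.

For (c), put $\varrho_s=\mathcal DF(\theta_s)-y-\varepsilon_s$, so that $c_s=\alpha_s\mathcal D^\top\varrho_s$. Given $\theta_0$, the vector $(y,\varrho_0,\dots,\varrho_{t-1})$ has density

$$p_y(y)\prod_{s<t}p_{\varepsilon_s}\big(\mathcal DF_s(\varrho_{<s})-y-\varrho_s\big).$$

Here $F_s(\varrho_{<s})$ is the output after running (2) with those constant coefficients. It converges almost surely to $\bar F_s(\varrho_{<s})$ for each fixed argument.

Replace the factors by their limits one at a time. By continuity of translation and dominated convergence, the total variation error tends to zero. Under the resulting law, $(y,\varrho_{<t})$ is independent of $\theta_0$, each $\varrho_s$ is nonzero, and $y$ has a density given $\varrho_{<t}$. Apply Theorem 4 conditionally on $\varrho_{<t}$. ∎

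## 5 Discussion

### 5.1 Scope of the Contribution

In the settings above, the Hessian DAS has dimension of order $\sqrt p$. This is a vanishing fraction of the parameters, but it is unbounded even when the dataset is fixed. In the setting of Theorem 4, a gradient step projected onto any $o(n)$ Hessian eigenvectors obtains a vanishing share of the first-order decrease. The Gauss–Newton DAS has no such dependence on width.

### 5.2 Interpretation of the Results

Informally, each neuron contributes a few curvature directions of its own. Under feature learning their curvatures are of order one and spread over the real line. A would-be outlier of the Gauss–Newton term resonates with many of these directions and shares its gradient energy with them. In the kernel regime the same curvatures shrink to zero and the outliers survive.

### 5.3 Limitations

For noiseless full-batch training with $t\ge1$, we prove linear growth only for $\tau>\tau_c$. The constants are not explicit, and $t$ and $N$ are fixed as $n\to\infty$. The proof uses the unbounded support of the Gaussian initialization, so large outliers may look isolated at practical widths.

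The results do not contradict the experiments of AliAhmad and Shukla (2026), which concern small networks. They also do not cover the trajectory of Hessian-projected gradient descent itself, which is not of the form (2).

### 5.4 Open Questions

**Is $\tau_c=0$ without noise?** Theorem 4 averages over the weight of the Gauss–Newton term. Noiseless training fixes this weight, and we cannot exclude that its value is exceptional.

**Can projected training keep its own DAS small?** It might rearrange the neurons so that resonances become rare.

## Appendix A. The Infinite-Width Trajectory

### A.1 Setting and cited results

Let $\psi(w)$ be the jet of $x\mapsto\sigma(w\cdot\tilde x)$. Let $\Psi:\mathbb R^m\to\mathbb R^m$ send the jet of $f$ to the jet of $\sigma\circ f$. Both maps are analytic with polynomially bounded derivatives. The matrix $D\Psi$ is triangular with positive diagonal, hence invertible.

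With functions applied row by row, the forward pass is

$$X^1=\psi(w),\qquad h^l=W^lX^{l-1},\qquad X^l=\Psi(h^l),\qquad F=(X^L)^\top a/n.$$

The backward pass for $c\in\mathbb R^m$ is

$$\beta^L=ac^\top,\qquad\Delta_i^l=D\Psi(h_i^l)^\top\beta_i^l,\qquad\beta^{l-1}=(W^l)^\top\Delta^l.$$

Step (2) subtracts $D\psi(w_i)^\top\beta_i^1$ from $w_i$, $\Delta^l(X^{l-1})^\top/n$ from $W^l$, and $X^Lc$ from $a$.

**Master Theorem** (Yang, 2020, Box 1 and Appendix E; Yang and Hu, 2021, Theorem 7.4 and Assumption F.4 of the arXiv version). A *program* is a finite computation from the initial weights with four kinds of operation:

- multiplication by $W_0^l$ or its transpose;
- coordinatewise pseudo-Lipschitz functions of vectors and scalars;
- averaging over coordinates;
- continuous functions of scalars.

Almost surely, its scalars converge to deterministic limits. The joint empirical law of the coordinates of its vectors converges, with all moments, to the law of certain limit variables. Coordinatewise operations act on these variables in the same way, with the limiting scalars.

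The limit of $W_0^lx$ is a centered Gaussian plus a linear combination of the limits of earlier inputs of $(W_0^l)^\top$. Only inputs on which $x$ depends through vectors occur. The Gaussians attached to inputs $x,x'$ are jointly Gaussian with covariance $\mathbb E[xx']$. The same holds for transposes. The Gaussian families of different matrices, with transposes counted separately, are independent of each other and of the initial vectors.

Training is a program, as are the directional derivatives of both passes. In this appendix the symbols $X_s^l,h_s^l,\dots$ also denote the limit variables of their rows. Computations that only produce scalars can be omitted from the limit.

Call the Gaussians generated so far the *past*. We use the following consequence of the theorem.

**(G)** Given the past, the limit of $W_s^lx$, for a block $x$ of $m$ columns, is Gaussian. Its variance in direction $u$ is the squared $L^2$ distance from $u\cdot x$ to the span of the earlier inputs of $W_0^l$. The same holds for transposes.

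### A.2 Nondegeneracy

**Lemma 6 (Saturation).**

*(a) If $u,v\neq0$, then $\nabla(u\cdot\psi)\cdot\nabla(v\cdot\psi)\not\equiv0$.*

*(b) If $U=r\cdot\Psi$ with $r\ne0$, there are a coordinate vector $\mathbf e$, points $h^{(k)}$ and real numbers $\lambda_k$ such that $\nabla U(h^{(k)})\to0$ and $\lambda_k\nabla^2U(h^{(k)})\to\mathbf e\mathbf e^\top$.*

*Proof.* We use the expansion $\sigma(x)=1-2e^{-2x}+O(e^{-4x})$ as $x\to\infty$, which may be differentiated.

(a) Write $w=(\omega,\omega_0)$. The point $x_b$ contributes to $u\cdot\psi$ a constant, the term $p_b(\omega)e^{-2w\cdot\tilde x_b}$, and exponentially smaller terms. Here $p_b(\omega)=-2\sum_\alpha u_{b\alpha}(-2\omega)^\alpha$ is nonzero exactly when the block $u_b$ is nonzero.

Choose $w$ so that the numbers $w\cdot\tilde x_b$ are positive and distinct. Require also that the top-degree parts of all the nonzero polynomials, for both $u$ and $v$, are nonzero at $\omega$. Along $\lambda w$ with $\lambda\to\infty$, the direction of $\nabla(u\cdot\psi)$ tends to that of $\pm\tilde x_b$, where $b$ minimizes $w\cdot\tilde x_b$ subject to $u_b\neq0$. For $v$ we get some $\pm\tilde x_{b'}$, and $\tilde x_b\cdot\tilde x_{b'}\ne0$.

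(b) Split the jet at $x_b$ into its value $h_{b0}$ and its derivatives $h_b'$. Its contribution to $U$ is a constant plus $p_b(h_b')e^{-2h_{b0}}+O(e^{-4h_{b0}})$, for a polynomial $p_b$. If $r_b\ne0$ then $p_b\neq0$, because the jets of $e^{-2f}$ fill an open set.

Fix such a $b$, and let $\mathbf e$ be its value coordinate. Take $h_b'$ far along a generic ray, so that $\nabla p_b$ and $\nabla^2p_b$ are small relative to $p_b$. Then take $h_{b0}$ large, and the other value coordinates much larger. ∎

**Lemma 7 (Features remain nondegenerate).** *The limit variables satisfy the following.*

*(a) For each $l$, the coordinates of $X_0^l,\dots,X_t^l$ are linearly independent in $L^2$.*

*(b) The law $\mathcal P$ of $(a_t,h_t^L)$ has a density bounded away from zero on compact sets, and $w_t$ has full support.*

*(c) Let $c,u\ne0$, and let $\dot X^l$ be the derivative of $X^l$ at $\theta_t$ in direction $J^\top c$. Then $u\cdot\dot X^l$ lies outside the span of the coordinates in (a).*

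*Proof.* We prove by induction on $s$ that, for $u\ne0$, the variable $u\cdot X_s^1$ lies outside the span of the earlier first-layer features. For $s=0$ this follows from Lemma 6(a). Assume it up to $s$.

*Forward pass.* By (G), $h_s^2$ is a nondegenerate Gaussian given its past. Since $u\cdot\Psi$ is nonconstant, $u\cdot X_s^2$ is not measurable with respect to that past. It thus lies outside the span of the earlier second-layer features. The argument repeats up to layer $L$.

In particular, $a_0$ and the Gaussians attached to $h_0^L,\dots,h_s^L$ form a nondegenerate Gaussian vector. We obtain $(a_s,h_0^L,\dots,h_s^L)$ from it by successive shears, each adding to one block a continuous function of the others. Hence this vector has a continuous positive density.

*Backward pass.* Run the pass with any $c\ne0$. Let $\mathcal W^l$ be the smallest subspace containing $\Delta^l$ almost surely. We claim that $u\cdot\Delta^l$ lies outside the span of the earlier layer-$l$ signals whenever $0\ne u\in\mathcal W^l$.

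For $l=L$ we have $u\cdot\Delta^L=a_s\,u\cdot\nabla(c\cdot\Psi)(h_s^L)$, with $a_s\neq0$ almost surely. The function of $h_s^L$ here is not identically zero, and it takes values arbitrarily close to zero by Lemma 6(b). It is therefore nonconstant, which proves the claim.

Suppose the claim holds at layer $l$. Since $\|W_s^l\|=O(1)$, the variable $\beta^{l-1}$ lies in $\mathcal W^l$. By (G), it is conditionally a nondegenerate Gaussian on $\mathcal W^l$. For $l\ge3$, suppose that

$$u\cdot\Delta^{l-1}=\beta^{l-1}\cdot D\Psi(h_s^{l-1})u$$

is measurable with respect to the past of $\beta^{l-1}$. Then $D\Psi(h_s^{l-1})u\perp\mathcal W^l$ almost surely, so $u\cdot\Delta^{l-1}=0$. This proves the claim at layer $l-1$. All the spaces $\mathcal W^l$ are nonzero, because $D\Psi$ is invertible.

*First layer.* With $c=\bar c_s$, we have shown that $(w_0,\beta_0^1,\dots,\beta_s^1)$ has full support in the product of $\mathbb R^{d+1}$ and $s+1$ nonzero subspaces. An almost sure relation

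$$u\cdot\psi(w_{s+1})=\sum_{s'\le s}u_{s'}\cdot\psi(w_{s'})$$

would hold identically on this product. Set $\beta_{s'}^1=0$ for $s'<s$, so that $w_s=w_0$. Differentiate in $\beta_s^1$ at zero along a nonzero vector $v$ of its subspace. This gives $\nabla(u\cdot\psi)\cdot\nabla(v\cdot\psi)\equiv0$, contradicting Lemma 6(a).

The induction is complete. Setting all $\beta^1_{s'}$ to zero also shows that $w_t$ has full support. This proves (a) and (b).

For (c), run the backward pass at time $t$ with $c$. Then $u\cdot\dot X^1=\nabla(u\cdot\psi)(w_t)\cdot\nabla(\beta_t^1\cdot\psi)(w_t)$, and the same differentiation proves the case $l=1$. For higher layers,

$$\dot h^l=W_t^l\dot X^{l-1}+\Delta^l\,(X^{l-1})^\top X^{l-1}/n$$

is conditionally a nondegenerate Gaussian by (G). Hence $u\cdot\dot X^l=u\cdot D\Psi(h^l)\dot h^l$ is not measurable with respect to its past. ∎

## Appendix B. Proof of the Resolvent Estimate

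### B.1 Setting and standing bounds

After discarding a short interval around zero, we may assume that $\mathcal I$ is compact and $0\notin\mathcal I$. Write $S=S_r$, $G=(S-z)^{-1}$, $W=W_t^L$, $X=X_t^{L-1}$, $h=h_t^L$, $U=r\cdot\Psi$ and $\Sigma=X^\top X/n$. Let $\Delta$ have rows $a_i\nabla U(h_i)$.

**Unused randomness.** Let $\mathcal F$ be generated by the initial weights other than $W_0^L$, together with the following products for $s\le t$:

- $W_0^LX_s^{L-1}$;
- $(W_0^L)^\top$ applied to the $m^2$ vectors $(a_{s,i}\,\partial_j\Psi_{j'}(h^L_{s,i}))_{i\le n}$.

Each input is determined by the other weights and the earlier products. A Gaussian matrix conditioned on such adaptive queries keeps its law on the orthogonal complements of the queried vectors (Bayati and Montanari, 2011; Bolthausen, 2014). Thus

$$W=\bar W+Q_{\rm out}\tilde WQ_{\rm in}.\tag{4}$$

Here $\tilde W$ has independent $\mathcal N(0,1/n)$ entries and is independent of $\mathcal F$. The matrix $\bar W$ is $\mathcal F$-measurable, with bounded rank and norm. The projectors are $\mathcal F$-measurable with bounded corank, and $\ker Q_{\rm in}$ is spanned by the columns of $X_0^{L-1},\dots,X_t^{L-1}$.

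**The curvature.** For a direction $v\in\mathbb R^p$, let $\delta W$ and $v^a$ be its blocks corresponding to $W$ and $a/\sqrt n$. Define

$$Yv=n^{-1/2}DX[v],\qquad Zv=n^{-1/2}\delta W\,X+WYv,\qquad\mathcal Z_iv=(v_i^a,(Zv)_i)\in\mathbb R^{1+m}.$$

Differentiating $r\cdot F=n^{-1}\sum_ia_iU(h_i)$ twice, with $r$ fixed, gives

$$S=A+\sum_i\mathcal Z_i^\top M_i\mathcal Z_i,\qquad M_i=\begin{pmatrix}0&\nabla U(h_i)^\top\\ \nabla U(h_i)&a_i\nabla^2U(h_i)\end{pmatrix},\tag{5}$$

where

$$v^\top Av=2n^{-1/2}\langle\Delta,\delta W\,Yv\rangle+n^{-1}\langle W^\top\Delta,D^2X[v,v]\rangle.$$

The objects $A,Y,M_i,J$ are $\mathcal F$-measurable, so $\tilde W$ enters only through $Z$. Let $\Phi v\in\mathbb R^{n\times m}$ have as its $i$th row the last $m$ entries of $M_i\mathcal Z_iv$.

For a linear map $T:\mathbb R^p\to\mathbb R^{n\times m}$, let $T_iv$ be the $i$th row of $Tv$. For $\xi\in\mathbb R^n$ and a symmetric matrix $S'$, put

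$$T_\xi=\sum_i\xi_iT_i,\qquad\langle T\rangle_{S'}=\frac1n\sum_iT_i(S'-z)^{-1}T_i^\top.$$

We study the two $m\times m$ matrix functions

$$\Gamma=\langle Y\rangle_S,\qquad\Lambda=\langle\Phi\rangle_S.$$

**Norm bounds.** The Master Theorem gives $\|J\|,\|SJ^\top\|=O(1)$. Lemma 7(a) bounds $\Sigma$ and $JJ^\top\succeq(X^L)^\top X^L/n$ from below.

Apply the chain rule in (5) through the lower layers. It expresses $S$, $Y$ and $\Phi$ as finite sums of products of rank $O(n)$. Each factor either has bounded operator norm or is block diagonal, with $n$ blocks whose empirical moments of every order are bounded. Hölder's inequality for Schatten norms gives

$$\|S\|_4^4,\ \|Y\|_4^4,\ \|\Phi\|_4^4=O(n).\tag{6}$$

This remains true if $W$ is replaced in $Z$ by any matrix of bounded norm.

The matrix $n^{-1}\sum_iY_iY_i^\top$ is bounded below, by Lemmas 6 and 7. Indeed, for $L=2$ we have $Y_iY_i^\top=D\psi(w_i)D\psi(w_i)^\top$. For $L\ge3$, the block $W^{L-1}$ alone gives

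$$Y_iY_i^\top\succeq D\Psi(h_i^{L-1})\,\frac{(X^{L-2})^\top X^{L-2}}n\,D\Psi(h_i^{L-1})^\top.$$

So $\Gamma$ is the Stieltjes transform of a positive matrix measure with mass bounded below. Its second moment is $O(1)$ by (6). Consequently, for some $c_1>0$,

$$\operatorname{Im}\Gamma(z)\succeq c_1(\operatorname{Im}z)I\quad\text{for $z$ in a fixed bounded set.}\tag{7}$$

**Maximal inequalities.** Put $\varphi^\sharp(E)=\sup_{\eta\le x\le1}\|\varphi(E+ix)\|$. If $\varphi$ is the Stieltjes transform of a signed measure $\mu$, then (Garnett, 2007, Chapters I–III)

$$|\{E:\varphi^\sharp(E)>\lambda\}|\le\frac{C\|\mu\|_{\rm TV}}\lambda,\qquad\int(\varphi^\sharp)^2\,dE\le C\int|\varphi(E+i\eta)|^2\,dE.\tag{8}$$

On $\mathcal I$, the first inequality also holds for any analytic $\varphi$ with $\operatorname{Im}\varphi\ge0$, with $|\varphi(i)|$ in place of $\|\mu\|_{\rm TV}$. To see this, split its Nevanlinna representation into the parts near and far from $\mathcal I$. Polarization extends these facts to matrices.

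Call $\varphi$ *negligible* if $\varphi^\sharp\to0$ in measure for $\mathbb P\otimes{\rm Leb}_{\mathcal I}$. Call it *tight* if $\varphi^\sharp$ is bounded in that measure. We write $\approx$ and $\gtrsim$ for equality and Loewner order up to a negligible term. By (8), $\Gamma$ and $\Lambda$ are tight.

### B.2 Two matrix inequalities

**Lemma 8 (Self-averaging).** *Let $S'$ be symmetric with resolvent $G'$. Let $\|T\|_4^4\le Cn$, and let $\phi\in\mathbb R^{p\times m}$ satisfy $\|\phi\|\le C$. The following hold uniformly in these data.*

*(a) For an independent $\xi\sim\mathcal N(0,I/n)$, we have $T_\xi G'T_\xi^\top\approx\langle T\rangle_{S'}$ and $T_\xi G'\phi\approx0$.*

*(b) A bounded-rank change of $S'$, or of $T$ within the norm bound, changes $\langle T\rangle_{S'}$ negligibly.*

*Proof.* Since $T$ has rank at most $nm$, $\|T\|_F^2=O(n)$. Remove the singular values of $T$ above $\lambda=(n\eta)^{1/4}$. The removed part has squared Frobenius norm $O(n/\lambda^2)$. Each function in the statement then changes by the Stieltjes transform of a measure with expected total variation $O(1/\lambda)$. By (8), we may assume $\|T\|\le\lambda$.

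For any matrix $M$, $\operatorname{Var}(\xi^\top M\xi)\le2\|M\|_F^2/n^2$. Also $\int G'(G')^*\,dE=(\pi/\eta)I$ on the line $\operatorname{Im}z=\eta$. Both errors in (a) therefore have expected squared $L^2$ norm $O(\lambda^2/(n\eta))=o(1)$ on that line. The second inequality in (8) proves (a).

A bounded-rank change of $S'$ changes $G'$ by a matrix of bounded rank and norm at most $2/\eta$. The average changes by $O(\lambda^2/(n\eta))$.

A bounded-rank change of the original $T$ has squared Frobenius norm $O(\sqrt n)$. It changes the underlying measure by $O(n^{-1/4})$ in total variation, so (8) applies. ∎

For a complex symmetric matrix $\Gamma$ and a neuron $(a,h)\in\mathbb R^{1+m}$, define

$$K=a\nabla^2U(h)+\frac{\nabla U(h)\nabla U(h)^\top}z,\qquad B=\Gamma-\frac\Sigma z,\qquad R=K(I+BK)^{-1}.\tag{9}$$

**Lemma 9 (Row inequality).** *There are functions $\Gamma_i\approx\Gamma$, uniformly in $i$, with $\operatorname{Im}\Gamma_i\succeq0$ and*

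$$\operatorname{Im}\Lambda\gtrsim\frac1n\sum_iR_i^*(\operatorname{Im}\Gamma_i)R_i,\tag{10}$$

*where $R_i$ is (9) evaluated at $(\Gamma_i,a_i,h_i)$.*

*Proof.* Let $\mathcal E_i$ consist of the directions that change only $a_i$ and the component of row $i$ of $W$ in the column space of $X$. Let $A^\circ$ be the compression of $A$ to the orthogonal complement of $\bigoplus_i\mathcal E_i$. The form $A$ depends on the removed component only through $\Delta^\top\delta W\,X\in\mathbb R^{m\times m}$. Hence $A-A^\circ$ has bounded rank.

Replace $A$ by $A^\circ$, and replace $W$ by $\tilde W$ in $Z$. Denote the resulting maps by $S^\circ,\mathcal Z_i^\circ,\Phi^\circ$. By (4) and Lemma 8(b), $\Lambda\approx\langle\Phi^\circ\rangle_{S^\circ}$.

Let $G^{(i)}$ be the resolvent of $S^\circ-(\mathcal Z_i^\circ)^\top M_i\mathcal Z_i^\circ$. This matrix vanishes on $\mathcal E_i$ and is independent of the $i$th row $\xi$ of $\tilde W$. Put $\Gamma_i=Y_\xi G^{(i)}Y_\xi^\top$. Lemma 8 gives $\Gamma_i\approx\Gamma$, and

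$$\mathbf B:=\mathcal Z_i^\circ G^{(i)}(\mathcal Z_i^\circ)^\top=\operatorname{diag}(-1/z,\ \Gamma_i-\Sigma/z).$$

Since $\operatorname{Im}\mathbf B\succ0$, the matrix $\mathbf R=M_i(I+\mathbf BM_i)^{-1}$ exists. The resolvent identity gives

$$M_i\mathcal Z_i^\circ(S^\circ-z)^{-1}(\mathcal Z_i^\circ)^\top M_i=M_i-\mathbf R,\qquad-\operatorname{Im}\mathbf R=\mathbf R^*(\operatorname{Im}\mathbf B)\mathbf R.$$

Eliminating the first coordinate shows that the lower right block of $\mathbf R$ is $R_i$. Therefore

$$\operatorname{Im}\big(\Phi_i^\circ(S^\circ-z)^{-1}(\Phi_i^\circ)^\top\big)\succeq R_i^*(\operatorname{Im}\Gamma_i)R_i.$$

Averaging over $i$ proves (10). ∎

**Lemma 10 (Column inequality).** *Let $\chi=Q_{\rm in}\chi$ be a unit vector and let $\phi\in\mathbb R^{p\times m}$. Suppose $(\chi,\phi)$ is independent of $\tilde W$ given $\mathcal F$, and that $\|\phi\|$ and $\|Y_\chi\|$ are bounded in probability. With $\Omega=Y_\chi G\phi$,*

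$$\operatorname{Im}(\phi^\top G\phi)\gtrsim\Omega^*(\operatorname{Im}\Lambda)\Omega.\tag{11}$$

*In particular,*

$$\operatorname{Im}\Gamma\gtrsim\Gamma^*(\operatorname{Im}\Lambda)\Gamma.\tag{12}$$

*Proof.* The vector $\tilde W\chi\sim\mathcal N(0,I/n)$ is independent of $\tilde W(I-\chi\chi^\top)$. Put $\xi=Q_{\rm out}\tilde W\chi$. Define $S',G',\Phi'$ by replacing $W$ in $Z$ with $W-\xi\chi^\top$. By (5),

$$S=S'+(\Phi'_\xi)^\top Y_\chi+Y_\chi^\top\Phi_\xi,\qquad\Phi_\xi=\Phi'_\xi+\Big(\sum_i\xi_i^2a_i\nabla^2U(h_i)\Big)Y_\chi.$$

The covariance of $\xi$ is at most $I/n$, so $\|\Phi_\xi\|$ is bounded in probability. By (8), $\Omega$ and $\Phi_\xi G\phi$ are tight. The resolvent identity reads

$$G\phi=G'\big(\phi_0-(\Phi'_\xi)^\top\Omega\big),\qquad\phi_0=\phi-Y_\chi^\top(\Phi_\xi G\phi).$$

Using $\operatorname{Im}G=(\operatorname{Im}z)G^*G$ and the same identity for $G'$, we obtain

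$$\operatorname{Im}(\phi^\top G\phi)=\big(\phi_0-(\Phi'_\xi)^\top\Omega\big)^*(\operatorname{Im}G')\big(\phi_0-(\Phi'_\xi)^\top\Omega\big).$$

The term quadratic in $\phi_0$ is positive semidefinite. Lemma 8 with $T=Q_{\rm out}\Phi'$ gives

$$\Phi'_\xi G'\phi\approx0,\qquad\Phi'_\xi G'Y_\chi^\top\approx0,\qquad\Phi'_\xi G'(\Phi'_\xi)^\top\approx\Lambda.$$

The cross terms are thus negligible, and (11) follows.

For (12), take an independent $\xi'\sim\mathcal N(0,I/n)$. Put $\chi=Q_{\rm in}\xi'/|Q_{\rm in}\xi'|$ and $\phi=Y_\chi^\top$. Since $|Q_{\rm in}\xi'|\to1$, Lemma 8 gives $\Omega=\phi^\top G\phi\approx\Gamma$. ∎

### B.3 A gap for the limiting inequalities

From now on, $\mathcal V$ is the span of the values of $\nabla(\bar r\cdot\Psi)$, and $\Pi$ is its orthogonal projector. A subscript $\mathcal V$ denotes compression to this space. The vector $\mathbf e$ given by Lemma 6(b) for $\bar r$ lies in $\mathcal V$.

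In this subsection, (9) is evaluated with the limits of $r$ and $\Sigma$, and $\mathbb E$ integrates $(a,h)$ against $\mathcal P$. Then $K=\Pi K\Pi$, so $R=\Pi R\Pi$ depends on $B$ only through $B_{\mathcal V}$. The analytic function $\det(I+BK)$ tends to one along $(0,h^{(k)})$. Hence $R$ is defined almost everywhere.

Fix $C_0$. Call $(z,\Gamma,\Lambda)$ *admissible* if $z\in\mathcal I+i[0,1]$, the matrices are complex symmetric, and

$$\|\Gamma\|,\ \|\Lambda\|,\ \|\Gamma_{\mathcal V}^{-1}\|,\ |\mathbf e^\top B\mathbf e|^{-1}\le C_0,\qquad\operatorname{Im}\Gamma\succeq\frac{\operatorname{Im}z}{C_0}I.\tag{13}$$

**Lemma 11 (Gap).** *There is $\gamma\in(0,1/C_0]$ with the following property. If an admissible triple satisfies*

$$\operatorname{Im}\Lambda\succeq\mathbb E[R^*(\operatorname{Im}\Gamma)R],\qquad\operatorname{Im}\Gamma\succeq\Gamma^*(\operatorname{Im}\Lambda)\Gamma,\tag{14}$$

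*and $\operatorname{Im}\Gamma_{\mathcal V}\ne0$, then $\|\operatorname{Im}\Gamma_{\mathcal V}\|\ge\gamma$ and $\operatorname{Im}\Lambda\succeq\gamma\Pi$.*

*Proof.* Let $u,v$ be unit vectors in the complexification of $\mathcal V$. At $a=0$,

$$\det(I+BK)\,u^*Rv=(u^*\nabla U)(\nabla U^\top v)/z.$$

This is a product of two nonzero analytic functions of $h$. Hence $u^*Rv\ne0$ for almost every $(a,h)$. By Fatou's lemma, $\mathbb E|u^*Rv|^2$ is lower semicontinuous in $(z,\Gamma,u,v)$. By compactness, it is at least some $c_2>0$.

Let $\vartheta=\|\operatorname{Im}\Gamma_{\mathcal V}\|>0$. Keeping only a top eigenvector of $\operatorname{Im}\Gamma_{\mathcal V}$ in the first inequality of (14) gives

$$\operatorname{Im}\Lambda\succeq c_2\vartheta\,\Pi.\tag{15}$$

The second inequality then gives $\operatorname{Im}\Gamma_{\mathcal V}\succeq c_2C_0^{-2}\vartheta\,\Pi$. Substitute this into (14) again and take the trace on $\mathcal V$. We get $m\vartheta\ge c_2C_0^{-4}\vartheta\,\mathbb E\|R\|_F^2$, that is,

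$$\mathbb E\|R\|_F^2\le mC_0^4/c_2.\tag{16}$$

Suppose there were such triples with $\vartheta\to0$. Pass to a limit. By (13), $z$ and $B_{\mathcal V}$ are then real and $\mathbf e^\top B\mathbf e\ne0$. By Fatou's lemma, (16) still holds.

Choose a real $\mu$ with $1+\mu\,\mathbf e^\top B\mathbf e<0$. By Lemma 6(b), $\det(I+B_{\mathcal V}K)$ tends to $1$ along $(0,h^{(k)})$ and to this negative number along $(\mu\lambda_k,h^{(k)})$. For all $h$ in some open set, the determinant is therefore a nonzero polynomial in $a$ with a real root.

Since $(I+B_{\mathcal V}K)^{-1}=I-B_{\mathcal V}R$, the rational function $a\mapsto R$ has a pole at that root. Lemma 7(b) and Fubini's theorem give $\mathbb E\|R\|_F^2=\infty$, contradicting (16). Thus $\vartheta$ is bounded below, and (15) completes the proof. ∎

### B.4 Proof of Proposition 2

The norm bounds were proved in Section B.1. It suffices to prove the remaining claim with an exceptional set of measure at most a fixed multiple of $\epsilon$.

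**Step 1: good segments.** The functions $\Gamma$, $\Lambda$, $-\Gamma_{\mathcal V}^{-1}$ and $-1/(\mathbf e^\top B\mathbf e)$ have nonnegative imaginary parts. They are bounded at $z=i$ by (6) and (7). By (7) and (8), there is $C_0$, independent of $(\eta_n)$, such that w.h.p. (13) holds on the whole segment $E+i[\eta,1]$ for all $E\in\mathcal I$ outside a set of measure $\epsilon$.

By Lemmas 9 and 10 and Markov's inequality, we can choose $\delta_n\to0$ so that the following also holds w.h.p., after discarding a further set of measure $\epsilon$:

- on each remaining segment, the errors in (10) and (12) are at most $\delta_n$;
- on each remaining segment, $\|\Gamma_i-\Gamma\|\le\delta_n$ for all but $\delta_nn$ indices $i$;
- $r$, $\Sigma$ and the empirical law of $(a_i,h_i)$ are within $\delta_n$ of their limits, the last in a metric for weak convergence.

Call the remaining segments *good*.

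**Step 2: descent to the eigenvalue spacing.** Take any sequence of such realizations with $n\to\infty$, and points $z_n$ on good segments. Along a subsequence, $(z_n,\Gamma(z_n),\Lambda(z_n))$ converges to an admissible triple. The empirical law of $(a_i,h_i,\Gamma_i(z_n))$ converges to $\mathcal P\otimes\delta_\Gamma$.

The summands in (10) are positive semidefinite, and they are continuous at almost every limit point. Fatou's lemma for weak convergence, together with (12), shows that the limit satisfies (14).

By Lemma 11, for large $n$ the function $\|\operatorname{Im}\Gamma_{\mathcal V}\|$ never equals $\gamma/2$ on a good segment. It is continuous, and it is at least $1/C_0\ge\gamma$ at the top of the segment. It therefore exceeds $\gamma/2$ at the bottom. The same subsequence argument now gives, uniformly over good segments,

$$\operatorname{Im}\Lambda(E+i\eta)\succeq\gamma\,\mathbf e\mathbf e^\top-o(1)I.\tag{17}$$

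**Step 3: transfer to $\Theta$.** Define $V\in\mathbb R^{n\times m}$ by $Vc=Q_{\rm in}(YJ^\top c)\mathbf e$. Since $YJ^\top c=n^{-1/2}\dot X^{L-1}$, Lemma 7(a,c) shows that $V^\top V$ has a positive definite limit. Let $\chi_1,\dots,\chi_m$ be the columns of $V(V^\top V)^{-1/2}$.

These unit vectors are $\mathcal F$-measurable. Each $\sqrt n\chi_j$ is a combination of program vectors with bounded coefficients. The vector $Y_{\chi_j}^\top u$ is the output of a backward pass started from $\beta^{L-1}=\sqrt n\chi_ju^\top$. Hence $\|Y_{\chi_j}\|=O(1)$ by the Master Theorem.

Let $\Xi(z)$ be the $m\times m$ matrix with $j$th row $\mathbf e^\top Y_{\chi_j}GJ^\top$. Sum (11) over $j$ with $\phi=J^\top$, and use (17). After discarding another set of measure $\epsilon$, w.h.p.

$$m\operatorname{Im}\Theta(E+i\eta)\succeq\gamma\,\Xi(E+i\eta)^*\,\Xi(E+i\eta)-o(1)I.\tag{18}$$

**Step 4: $\Xi$ is rarely singular.** From $zG=-I+GS$ and $\|SJ^\top\|=O(1)$,

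$$z\,\Xi(z)=-(V^\top V)^{1/2}+O(1/\operatorname{Im}z).$$

So $|\det\Xi(i\lambda_0)|$ is bounded below for a large fixed $\lambda_0$. The function $\det\Xi$ is bounded and analytic on $\operatorname{Im}z\ge\eta$. If $\varpi$ is the harmonic measure of this half-plane seen from $i\lambda_0$, subharmonicity gives

$$\log|\det\Xi(i\lambda_0)|\le\int\log|\det\Xi(E+i\eta)|\,\varpi(dE).$$

The entries of $\Xi$ are Stieltjes transforms of measures with total variation $O(1)$. By (8), the positive part of the integrand has integral $O(1)$. Hence so does its negative part. The density of $\varpi$ is bounded below on $\mathcal I$, so for $0<\delta<1$,

$$|\{E\in\mathcal I:|\det\Xi(E+i\eta)|<\delta\}|\le C/\log(1/\delta).$$

By (8) again, $\Xi$ and $\Theta$ are bounded outside a set of measure $\epsilon$. Choose $\delta$ so that the right side above is at most $\epsilon$. The least singular value of $\Xi$ is then bounded below on the remaining set, and (18) yields $\operatorname{Im}\Theta\succeq c_0I$. None of the constants depends on $(\eta_n)$. ∎
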